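# How Cheap Is the First Bit of Robustness? Sharp Exchange Rates near the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy must be given up to lower the adversarial error of the Bayes classifier by a small amount $\Delta$, with infinite data, arbitrary measurable classifiers and a fixed attack radius. For positive $C^2$ class densities on $\mathbb R^d$ that cross transversally and have a bounded Bayes region, the cost is at least of order $\Delta^{(d+3)/2}$ under every attack norm. For $d\ge2$, this order is attained under $\ell_\infty$-attack by any two equally likely spherical Gaussians with unequal variances.

We then let $d\to\infty$ in the Gaussian model, scaled so that both errors have nontrivial limits. The cost under $\ell_\infty$-attack becomes $\exp(-(c+o(1))/\sqrt\Delta)$, and we determine $c$. In the same limit, the cost under $\ell_p$-attack is quadratic for $2<p<3$ and exponentially small for $p>3$. At $p=3$ it follows a power law whose exponent varies with the attack strength.

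## 1. Introduction

Classifiers trained to resist adversarial examples usually lose accuracy on clean inputs. Simple models show that this loss can persist with unlimited data (Tsipras et al., 2018). It is then natural to ask at what rate the two quantities are exchanged.

Deng & Tian (2019) consider linear classifiers for two spherical Gaussians with unequal variances. Their case studies show that a slight loss of accuracy can buy a large gain in robustness, and that a small weight on the adversarial error already moves the classifier far. Along their family of parallel hyperplanes, this effect has a simple limit. The standard error has a nondegenerate minimum and the adversarial error is Lipschitz, so a small gain $\Delta$ costs at least order $\Delta^2$.

In this work we determine how far the effect can go when all classifiers are allowed. The baseline is then the Bayes classifier, which in their model is a ball. We find the following:

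- In fixed dimension, for every regular distribution (Definition 2), every norm and every radius, a gain $\Delta$ costs at least $c\Delta^{(d+3)/2}$.
- For $d\ge2$ the exponent is optimal. Polytope norms such as $\ell_\infty$ attain it in the Gaussian model. Almost every rotation of such a norm attains it for any given regular distribution.
- In a high-dimensional limit of the Gaussian model with $\sqrt d\,\varepsilon$ fixed, a small accuracy loss $\tau$ buys an $\ell_\infty$ gain of order $1/\log^2(1/\tau)$. The upper and lower bounds match, including the constant.
- In that limit, $\ell_p$-attacks have a transition at $p=3$, and we compute the critical exponent.

## 2. Related Work

We review the closest quantitative studies of the trade-off.

(Bhagoji et al., 2019; Pydi & Jog, 2019) characterize the optimal adversarial error by optimal transport. They solve it for Gaussians with a common covariance and, in the latter work, for univariate Gaussians. (Dobriban et al., 2020) exhibits trade-offs caused by class imbalance. We follow the transport works in bounding all classifiers at once through attacks that do not depend on the classifier.

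(Mousavi Hosseini et al., 2021) shows that, for balanced Gaussians with a common covariance, the most robust classifier loses accuracy $\Theta(\varepsilon^2)$ in the worst case. (Morris et al., 2026) bounds its distance to the Bayes classifier by $O(\sqrt\varepsilon)$ or $O(\varepsilon)$ for general nondegenerate densities. However, these results concern the robust end of the trade-off at small radius. We fix the radius and study the accurate end.

(Zhang et al., 2026) imposes a budget on the excess standard error, as we do. It obtains minimax rates over Hölder classes under $\ell_2$-attack, whereas we ask how much the Bayes classifier of one given distribution can be improved. (Suggala et al., 2018) shows the opposite effect, that a nearly optimal classifier can be much less robust than the Bayes classifier. We know of no earlier work that gives the rates proved here.

Several ideas in our proofs are borrowed. Statistical tests for adversarial inputs appear in (Grosse et al., 2017; Roth et al., 2019). Fisher information governs the detection of perturbations of size $d^{-1/2}$ in Le Cam's theory (van der Vaart, 1998) and in steganography (Filler et al., 2009). Covering a boundary layer by caps is standard in convex geometry (Bárány & Larman, 1988).

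## 3. The Exchange Rate between Accuracy and Adversarial Robustness

### 3.1. A Sharp Lower Bound in Fixed Dimension

Let $\rho_1,\rho_2$ be the class densities multiplied by the class priors. We use the same symbols for the corresponding measures. A classifier is the Borel set $A\subset\mathbb R^d$ on which it predicts class 1. The attack set $K$ is the open ball of radius $\varepsilon$ in some norm. The standard and adversarial errors are
$$\beta(A)=\rho_1(A^c)+\rho_2(A),\qquad \tilde\beta(A)=\rho_1(A^c+K)+\rho_2(A+K).$$
The Bayes classifier is $B=\{\rho_1>\rho_2\}$.

**Definition 1 (Loss and Gain).** Put $\operatorname{loss}(A)=\beta(A)-\beta(B)=\int_{A\triangle B}|\rho_1-\rho_2|$ and $\operatorname{gain}(A)=\tilde\beta(B)-\tilde\beta(A)$. The best gain at budget $\tau$ is
$$\Gamma(\tau)=\sup\{\operatorname{gain}(A):\operatorname{loss}(A)\le\tau\}.$$

**Definition 2 (Regular Distribution).** A distribution is regular if $\rho_1,\rho_2$ are positive and $C^2$, the set $B$ is nonempty and bounded, and $\nabla(\rho_1-\rho_2)\ne0$ wherever $\rho_1=\rho_2$.

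The balanced Gaussian model $\mathcal N_d(\mu_1,\sigma_1^2I)$, $\mathcal N_d(\mu_2,\sigma_2^2I)$ with $\sigma_1<\sigma_2$ is regular, and its Bayes classifier is a Euclidean ball.

**Theorem 1.** *For every regular distribution on $\mathbb R^d$, every norm and every $\varepsilon>0$, there is a constant $C$ such that all classifiers satisfy*
$$\operatorname{gain}(A)\le C\operatorname{loss}(A)^{2/(d+3)}.$$

The exponent does not depend on the norm, and $B$ need not be convex. The next theorem shows that it cannot be improved.

**Theorem 2.** *Let $d\ge2$, let the distribution be regular, and let $K$ be the interior of a symmetric polytope, such as an $\ell_\infty$ or $\ell_1$ ball of any radius. If $B$ is a Euclidean ball, then*
$$\Gamma(\tau)=\Theta\big(\tau^{2/(d+3)}\big)\qquad(\tau\to0).$$
*For general $B$, the same holds for almost every rotation of $K$.*

The proofs are in Appendix A. For Theorem 2, we cut from $B$ a cap of height $a$ parallel to a facet of $K$. This costs $O(a^{(d+3)/2})$, but it moves a whole facet of $B+K$ back by $a$.

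### 3.2. The Exchange Rate in High Dimension

The constants above depend on $d$, so they do not say what survives in high dimension. We answer this for the Gaussian model.

Fix $\kappa,\eta>0$ and a bounded sequence $(m_i)$ whose empirical distributions converge to the law of a random variable $M$. The two equally likely classes are
$$P_j=\mathcal N_d\big(\sigma_j^2(m_1,\dots,m_d),\ \sigma_j^2I\big),\qquad \sigma_1^{-2}=1+\frac{2\kappa}{\sqrt d},\quad \sigma_2^{-2}=1-\frac{2\kappa}{\sqrt d}.\tag{1}$$
The form of the means places the center of the Bayes ball at the origin. For $p\in[2,\infty]$, the $\ell_p$-attack has radius
$$\varepsilon=\eta\,d^{1/p-1/2}.\tag{2}$$
For $p=\infty$ this fixes $\sqrt d\,\varepsilon$, the scale identified by Deng & Tian.

Let $1/p+1/q=1$. Let $X=M+Z$, where $Z$ is an independent standard normal variable, and let $f_0$ be the density of $X$ at $0$. Write $\phi,\Phi$ for the standard normal density and distribution function. Put
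$$N=(\mathbb E|X|^q)^{1/q},\quad V=2+4\mathbb EM^2,\quad \alpha=2\eta N,\quad \omega=\frac1{\sqrt V}\,\phi\Big(\frac{\alpha-\kappa V}{\sqrt V}\Big).$$
As $d\to\infty$, we have $\beta(B)\to\Phi(-\kappa\sqrt V)$ and $\tilde\beta(B)\to\Phi((\alpha-\kappa V)/\sqrt V)$.

**Theorem 3.** *In the model (1)–(2), let $\Gamma_\infty(\tau)$ be either the lower or the upper limit of $\Gamma(\tau)$ as $d\to\infty$. Then the following hold as $\tau\to0$.*

*(a) If $p=\infty$, then*
$$\Gamma_\infty(\tau)=\Big(\frac{72}{125}+o(1)\Big)\frac{\omega f_0^3\eta^5}{\log^2(1/\tau)}.$$

*(b) If $3<p<\infty$, then $\Gamma_\infty(\tau)=\Theta\big((\log(1/\tau))^{-(2p-1)/(p-3)}\big)$.*

*(c) If $p=3$, then $\Gamma_\infty(\tau)=\tau^{1/\gamma+o(1)}$, where $\gamma>2$ is determined by*
$$\frac{(\gamma-1)(\gamma-2)}{\gamma}=b,\qquad b=\frac{\eta^2f_0}{10N}.\tag{3}$$

*(d) If $2<p<3$, then $\Gamma_\infty(\tau)=\Theta(\sqrt\tau)$. If $p=2$, then $\Gamma_\infty(\tau)=O(\sqrt\tau)$.*

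The proof is in Appendix B. By (a), no inequality $\operatorname{gain}\le C\operatorname{loss}^{\,c}$ with $c>0$ holds uniformly in $d$, even in this model.

The threshold has a statistical meaning. To leading order, the best attack on $B$ moves coordinate $i$ by a multiple of $\operatorname{sgn}(x_i)|x_i|^{q-1}$. The derivative of this function is square integrable near zero exactly when $p<3$. For $p\ge3$, the attack changes the number of very small coordinates by many standard deviations. A test that almost never fires on clean data can therefore force the attacker to use a weaker attack.

## 4. Attaining the Exchange Rate

In Section 4.1 we compare three defense strategies. In Section 4.2 we evaluate the rates in examples.

### 4.1. Three Defense Strategies

**Testing the Input.** In the model (1), let $S=\frac1{2\kappa}\log\frac{dP_2}{dP_1}$, so that $B=\{S<0\}$. For a function $g$ and a threshold $\theta\ge0$, define
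$$U(x)=\frac1{\sqrt d}\sum_{i=1}^d\big(g(x_i)-\mathbb Eg(m_i+Z)\big),\qquad A_{g,\theta}=\big\{S+\operatorname{sgn}(U)(|U|-\theta)_+<0\big\}.\tag{4}$$
This classifier agrees with $B$ unless $|U|>\theta$, and it can be evaluated in linear time. Classifiers of this form attain all the lower bounds on $\Gamma_\infty$ in Theorem 3, against attackers who know the classifier. For $p=\infty$, $g$ is a smoothed version of $(w^2-x^2)_+$ with $w$ small.

**Weighted Adversarial Training.** Deng & Tian study the objective $\beta+\lambda\tilde\beta$. Over all classifiers, a very small weight already has a large effect.

**Proposition 4.** *Suppose $A_\lambda$ minimizes $\beta+\lambda\tilde\beta$ over all classifiers, and let $\lambda\to0$. In the setting of Theorem 2, $\operatorname{gain}(A_\lambda)=\Theta(\lambda^{2/(d+1)})$. In the setting of Theorem 3(a), the lower and upper limits of $\operatorname{gain}(A_\lambda)$ as $d\to\infty$ are both $(\frac{72}{125}+o(1))\,\omega f_0^3\eta^5/\log^2(1/\lambda)$.*

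**Data-Randomized Training.** Isotropic Gaussian noise increases both variances by the same amount. With infinite data and no restriction on the classifier, training on the noisy data therefore returns a ball. Such classifiers cannot beat the quadratic law.

**Proposition 5.** *Fix a balanced Gaussian model with $\sigma_1<\sigma_2$, a norm and a radius. There is a constant $C$ such that every Euclidean ball $A$ satisfies $\operatorname{gain}(A)\le C\sqrt{\operatorname{loss}(A)}$.*

Both propositions are proved in Appendix C.

### 4.2. Case Studies

The experiments of Deng & Tian use $\ell_\infty$-attack with $d=784$. For both of their parameter choices, a small gain $\Delta$ over the Bayes classifier costs $\Theta(\Delta^{393.5})$ at best. With data-randomized training it costs $\Omega(\Delta^2)$.

For Theorem 3, take $m_i=0$. Under $\ell_\infty$-attack with $\kappa=\eta\sqrt{2/\pi}$, the limiting adversarial error of $B$ is $1/2$, and the leading term in (a) is about $0.0103\,\eta^5/\log^2(1/\tau)$. Under $\ell_3$-attack, $b\approx0.0441\eta^2$, and a gain $\Delta$ costs $\Delta^{\gamma+o(1)}$ with the following exponents.

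| Attack strength $\eta$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Exponent $\gamma$ | 2.08 | 2.31 | 3.05 | 5.46 |

These numbers are evaluations of the asymptotic formulas, not simulations.

## 5. Conclusion

Near the Bayes classifier, robustness can be much cheaper than linear models suggest. For regular distributions in dimension $d\ge2$, the lowest possible cost has exponent exactly $(d+3)/2$. In the high-dimensional Gaussian limit with $p\ge2$, the cost is exponentially small precisely when $p>3$.

Our results describe only the accurate end of the trade-off, and Theorem 3 takes $d\to\infty$ before $\tau\to0$. Bounds that are uniform in both parameters remain open.

## A. Proofs for the Exchange Rate in Fixed Dimension

We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. Constants depend only on the distribution and on $K$. By regularity, $\partial B$ is a compact $C^2$ hypersurface, and on every bounded set
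$$|\rho_1-\rho_2|\asymp\operatorname{dist}(\cdot,\partial B).\tag{5}$$

### A.1. Two Geometric Estimates

The first estimate is Kneser's inequality (Kneser, 1951), whose proof works in any norm.

**Fact 6.** *For bounded $E$ and $s\ge1$, we have $|E+sK|\le s^d|E+K|$.*

*Proof.* If $E$ is finite, assign each point of $\mathbb R^d$ to its nearest point of $E$ in the attack norm, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its center. Shrinking by $1/s$ about the center thus maps the part of $E+sK$ in that cell into the part of $E+K$ in the same cell. Summing over cells gives the claim. For general $E$, exhaust a countable dense subset by finite sets. ∎

The second estimate is the main step. An optimal attack may send a large set to a tiny one. Aiming at a slightly random target limits this concentration.

**Lemma 7.** *Fix $r>0$ and a point $o$. Let $K'\subset K$ be compact, convex and symmetric, and let $t$ be small. Suppose that $Y$ and $F$ are measurable and that every $y\in Y$ satisfies*
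$$r-2t\le\operatorname{dist}(o,y+K')\le r-t/2,\qquad (y+K')\cap\{x:|x-o|\le r-t/4\}\subset F.$$
*Then $|Y|\le Ct^{-(d-1)/2}|F|$. The constant and the required smallness of $t$ depend only on $r$ and $K$.*

*Proof.* Take $o=0$, and let $\pi(y)$ be the point of $y+K'$ nearest to $0$. For $y\in Y$ and $|v|\le c\sqrt t$, put $x=\pi(y+v)-v$. This is the point of $y+K'$ nearest to $-v$. Hence $|x+v|\le|\pi(y)+v|$. Also $|x-\pi(y)|\le|v|$, because projection onto a convex set is 1-Lipschitz. Together these give
$$|x|^2\le|\pi(y)|^2+2|v|^2\le(r-t/4)^2$$
if $c$ is small. Therefore $x\in F$.

The point $y'=y+v$ lies in the shell $\Sigma=\{y':|\operatorname{dist}(y',K')-r|\le C\sqrt t\}$. By Steiner's formula, $|\Sigma|\le C'\sqrt t$. For fixed $y'$, the set of $v$ with $\pi(y')-v\in F$ has volume $|F|$. The change of variables $(y,v)\mapsto(y',v)$ preserves volume, so
$$|Y|\,t^{d/2}\lesssim|\Sigma|\,|F|\lesssim\sqrt t\,|F|.\qquad∎$$

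### A.2. Proof of Theorem 1

Let $\operatorname{loss}(A)\le\tau$ with $\tau>0$. Since gains are at most 1, we may assume that $\tau$ is small.

Put $W=B+K$, and define
$$G_2=W\setminus(A+K),\qquad G_1=\big(W\cap(B^c+K)\big)\setminus(A^c+K).$$
The class 2 error falls by at most $\rho_2(G_2)-\rho_2(A\setminus W)$. Every point outside $A^c+K$ lies in $A$, so the class 1 error falls by at most $\rho_1(G_1)+\rho_1(A\setminus W)$. Since $\rho_1\le\rho_2$ outside $W$,
$$\operatorname{gain}(A)\le C(|G_1|+|G_2|).\tag{6}$$

We treat the two sets together. Let $(G,\Omega)$ be $(G_2,B)$ or $(G_1,\operatorname{int}B^c)$. Define the depth $\delta(x)=\operatorname{dist}(x,\Omega^c)$ and the penetration $\operatorname{pen}(y)=\sup_{y+K}\delta$. Every $y\in G$ satisfies
$$\operatorname{pen}(y)>0,\qquad (y+K)\cap\Omega\subset A\triangle B.\tag{7}$$
Let $\nu$ be the inner unit normal of $\Omega$. Choose $r>0$ such that, for every $\xi\in\partial\Omega$, the open ball of radius $2r$ about $\xi+2r\nu(\xi)$ lies in $\Omega$.

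**Step 1: shallow points.** Let $t\le r$. Every point of $\Omega$ is within distance $t$ of some point of $\{\delta>t\}$, as one sees by moving along the normal. Let $E$ be the intersection of $\{\delta>t\}$ with a fixed large ball. Then $\{y\in W:0<\operatorname{pen}(y)\le t\}$ is contained in $(E+(1+Ct)K)\setminus(E+K)$. Fact 6 gives
$$|\{y\in W:0<\operatorname{pen}(y)\le t\}|\le Ct.\tag{8}$$

**Step 2: intermediate points.** Let $t\le t_1$, where $t_1$ is a small constant, and let $G^t=\{y\in G:t<\operatorname{pen}(y)\le2t\}$. Take a maximal $c\sqrt t$-separated set $\{\xi_j\}\subset\partial\Omega$. Put $\nu_j=\nu(\xi_j)$, $o_j=\xi_j+r\nu_j$, and
$$H_j=\{x:|x-o_j|\le r-t/4,\ \delta(x)\le2t\}.$$
We have $\delta(x)\ge r-|x-o_j|$, so $\delta\ge t/4$ on $H_j$.

The sets $H_j$ have bounded overlap. To see this, let $x\in H_j$ and $u=x-\xi_j$. From $|u-r\nu_j|\le r$ we get $|u|^2\le2r\,u\cdot\nu_j$. The interior ball of radius $2r$ gives $|u-2r\nu_j|\ge2r-2t$, so $|u|^2-4r\,u\cdot\nu_j\ge-8rt$. Hence $|u|^2\le8rt$, and separation of the $\xi_j$ bounds the overlap.

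Given $y\in G^t$, choose $x\in y+K$ with $t<\delta(x)\le2t$. Write $x=\xi+\delta(x)\nu(\xi)$ with $\xi\in\partial\Omega$, and choose $j$ with $|\xi-\xi_j|\le c\sqrt t$. Since the boundary is $C^2$, the component of $x-\xi_j$ along $\nu_j$ is $\delta(x)+O(c^2t)$, and its orthogonal component is $O(c\sqrt t)$. For small $c$, it follows that $|x-o_j|\le r-t/2$.

Thus the sets
$$Y_j^s=\{y\in G^t:\operatorname{dist}(o_j,y+s\overline K)\le r-t/2\}$$
have a union that increases to $G^t$ as $s\uparrow1$. The distances in this definition are at least $r-2t$, because $\operatorname{pen}(y)\le2t$. By (7), Lemma 7 applies to $Y_j^s$ with $F=H_j\cap(A\triangle B)$. Summing over $j$ and using (5), we obtain
$$|G^t|\le Ct^{-(d-1)/2}\sum_j|H_j\cap(A\triangle B)|\le C\tau\,t^{-(d+1)/2}.\tag{9}$$

**Step 3: deep points.** Suppose that $y\in G$ and that $x\in y+K$ has $\delta(x)>t_1$. Shrinking $y+K$ about $x$ by a fixed factor gives a subset of $y+K$ on which $\delta>t_1/2$. By (5) and (7), $\operatorname{loss}(A)$ is then at least a positive constant. So no such $y$ exists when $\tau$ is small.

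Finally, use (8) at $t_0=\tau^{2/(d+3)}$ and sum (9) over $t=2^it_0\le t_1$, $i\ge0$. This gives
$$|G|\le Ct_0+C\tau t_0^{-(d+1)/2}\le C\tau^{2/(d+3)}.$$
The theorem follows from (6). ∎

### A.3. Proof of Theorem 2

Let $h(u)=\sup_{x\in B}x\cdot u$, and let $n$ be the outer unit normal of a facet of $\overline K$. Suppose that $h$ is twice differentiable at $n$. This always holds if $B$ is a ball. In general it holds for almost every rotation of $K$, because $h$ is homogeneous and, by Alexandrov's theorem, a convex function is twice differentiable almost everywhere.

The point $x_0=\nabla h(n)$ maximizes $x\cdot n$ on $\overline B$, and $h(n+u)\le h(n)+x_0\cdot u+C|u|^2$ for small $u$. For small $a>0$, let
$$H=\{x\in\overline B:x\cdot n\ge h(n)-a\},\qquad A=B\setminus H.$$
Every $x\in H$ satisfies $(x-x_0)\cdot u\le a+C|u|^2$. Taking $|u|=\sqrt a$ gives $|x-x_0|\le C\sqrt a$. Thus $|H|\le Ca^{(d+1)/2}$. Points of $H$ lie within $a$ of $\partial B$, so (5) gives
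$$\operatorname{loss}(A)\le Ca^{(d+3)/2}.$$

Fix a point $k_0$ of the facet. The set $B+K$ contains $x_0+K$, whereas $A+K$ lies in $\{y:y\cdot n<h(n)+k_0\cdot n-a\}$. Their difference contains the layer of $x_0+K$ within depth $a$ of the facet's hyperplane. This layer has volume at least $ca$, so the class 2 error falls by at least $c'a$.

A new class 1 error occurs at $y$ only if $y+K\subset B$ and $y+K$ meets $H$. In that case $y+k_0\in H$. So the class 1 error rises by at most $C|H|$, which is $o(a)$ because $d\ge2$.

Hence $\operatorname{gain}(A)\ge c'a/2$ for small $a$. Taking $a$ to be a small multiple of $\tau^{2/(d+3)}$ proves the lower bound on $\Gamma$. Theorem 1 gives the upper bound. ∎

## B. Proofs for the Exchange Rate in High Dimension

All auxiliary functions and parameters are fixed before $d\to\infty$. Constants may depend on $p,\kappa,\eta$ and $(m_i)$. For random variables, $\|\cdot\|_q$ denotes the $L^q$ norm. The density of $X$ is smooth and positive, with Gaussian tails.

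### B.1. Limits of Additive Statistics

The coordinate laws in (1) are the tilts of $\mathcal N(m_i,1)$ by $\exp(\mp\kappa x^2/\sqrt d)$. Expanding the normalizing constants gives
$$S=\frac1{\sqrt d}\sum_i(x_i^2-m_i^2-1)+O(d^{-1/2}),$$
where the remainder does not depend on $x$. With $P=(P_1+P_2)/2$, we also have
$$\operatorname{loss}(A)=\int_{A\triangle B}\tanh(\kappa|S|)\,dP.\tag{10}$$
Write $\langle f,g\rangle=\mathbb E\operatorname{Cov}(f(X),g(X)\mid M)$, so that $V=\langle x^2,x^2\rangle$.

**Fact 8.** *Let $g$ be nonconstant and $C^2$, with $g,g',g''$ bounded.*

*(i) The law of $(S,U)$ under $P_2$ and the law of $(-S,-U)$ under $P_1$ converge to the same nondegenerate Gaussian vector $(\mathsf S,\mathsf U)$. It satisfies*
$$\mathsf S\sim\mathcal N(\kappa V,V),\quad \mathbb E\mathsf U=\kappa\langle g,x^2\rangle,\quad \operatorname{Cov}(\mathsf S,\mathsf U)=\langle g,x^2\rangle,\quad v^2:=\operatorname{Var}\mathsf U=\langle g,g\rangle.$$

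*(ii) Under either class, the largest increase and the largest decrease of $S$ that an attack can cause both tend to $\alpha$ in probability. For $S+U$, both tend to $\eta\|2X+g'(X)\|_q$.*

*Proof.* Tilting changes the mean of $f(x_i)$ by $\mp\kappa d^{-1/2}\operatorname{Cov}(f(x_i),x_i^2)+O(1/d)$, for $f=g$ or $f=x^2$. Lyapunov's central limit theorem then gives (i). The limit is nondegenerate because $g$ is not an affine function of $x^2$.

For (ii), every $u\in K$ has $|u|\le\eta$, since $p\ge2$. If $f''$ is bounded, the attack $u$ changes $d^{-1/2}\sum f(x_i)$ by $d^{-1/2}\sum f'(x_i)u_i+O(d^{-1/2})$. The supremum of the linear term over $K$ is $\eta(d^{-1}\sum|f'(x_i)|^q)^{1/q}$. The law of large numbers completes the proof. ∎

In particular, $\omega$ is the density of $\mathsf S$ at $\alpha$. We will also use
$$z_*(x)=N^{1-q}\operatorname{sgn}(x)|x|^{q-1},$$
which satisfies $\|z_*(X)\|_p=1$ and $\mathbb E[Xz_*(X)]=N$.

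### B.2. Upper Bounds for All Classifiers

Call a function $z$ admissible if it is $C^1$, its derivative is bounded and Lipschitz, and $\|z(X)\|_p\le1$. Define its deficit and its information by
$$D(z)=\alpha-2\eta\,\mathbb E[Xz(X)],\qquad I(z)=\eta^2\,\mathbb E\big(z'(X)-Zz(X)\big)^2.$$

Let $T=\alpha-S$ for class 2 and $T=\alpha+S$ for class 1. By Fact 8, a point is an adversarial error of $B$ exactly when $T>0$, up to an event of vanishing probability. So $\operatorname{gain}(A)$ is at most $o(1)$ plus the probability that $T>0$ and $A$ classifies the point robustly.

**Lemma 9.** *Let $\operatorname{loss}(A_d)\le\tau$ for all $d$. Let $z$ be admissible, let $D(z)<t<t'\le\infty$, and let $k>1$. Under either class, the probability that $t\le T\le t'$ and $A_d$ classifies the point robustly has upper limit at most*
$$\Big(\frac{2\tau}{\tanh(\kappa(t-D(z)))}\Big)^{1/k}\min\{1,t'-t\}^{1-1/k}\exp\Big(\frac{I(z)}{2(k-1)}\Big).\tag{11}$$

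*Proof.* By scaling $z$ and passing to the limit, we may assume $\|z(X)\|_p<1$. We treat class 2. For class 1, the sign of the attack is reversed.

Move each coordinate to $x_i'=x_i-\eta z(x_i)/\sqrt d$, and let $Q$ be the law of $x'$. By the law of large numbers, this attack is allowed with probability tending to one, and
$$S(x')=D(z)-T(x)+o_P(1).$$
Fix a small $\iota>0$ and let $J=\{D(z)-t'-\iota\le S\le D(z)-t+\iota\}\subset B$. Up to vanishing probability, the points in the statement are sent into $F=J\setminus A_d$. By (10),
$$P_2(F)\le\frac{2\tau}{\tanh(\kappa(t-D(z)-\iota))}.$$

For large $d$ the coordinate map is a diffeomorphism. By change of variables, $L=dQ/dP_2$ equals $\prod_iL_i(x_i)$, where
$$\log L_i(x)=\frac\eta{\sqrt d}\big(z'(x)-(x-m_i)z(x)\big)+O\Big(\frac{1+x^2}d\Big)$$
uniformly in $i$ and $x$. In particular $|\log L_i|\le C_z(1+x^2)/\sqrt d$, which justifies Taylor expansion under the Gaussian integral. Let $k'=k/(k-1)$. Since $\mathbb E_{P_2}L_i=1$,
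$$\mathbb E_{P_2}L_i^{k'}=1+\tfrac12k'(k'-1)\,\mathbb E_{P_2}(L_i-1)^2+O(d^{-3/2}).$$
Hence $\mathbb E_{P_2}L^{k'}\to\exp(k'(k'-1)I(z)/2)$.

The probability measure proportional to $L^{k'}dP_2$ is again a product measure. Under it, the variance of $S$ tends to $V$, and the third moments of the $x_i^2$ are bounded. By the Berry–Esseen theorem, it gives $J$ mass at most $(t'-t+2\iota)/\sqrt{2\pi V}+o(1)$.

Hölder's inequality gives $Q(F)\le P_2(F)^{1/k}(\mathbb E_{P_2}[L^{k'}1_J])^{1/k'}$. Insert the three estimates and let $\iota\to0$. ∎

We apply the lemma to smoothed versions of $z_*$. Choose an odd $C^1$ function $\zeta$ with Lipschitz derivative, such that $\zeta(u)=u^{q-1}$ for $u\ge1$ and $0\le\zeta(u)\le u^{q-1}$ on $[0,1]$. Put
$$z_w(x)=N^{1-q}w^{q-1}\zeta(x/w).$$
This function is admissible, since $|z_w|\le|z_*|$. It equals $z_*$ outside $[-w,w]$, so $D(z_w)=O(w^{q+1})$. Expanding the square gives $I(z_w)=\eta^2\mathbb Ez_w'(X)^2+O(1)$. Therefore, as $w\to0$,
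$$I(z_w)=\begin{cases}O(w^{2q-3}),&p>3,\\[2pt] \dfrac{\eta^2f_0}{2N}\log(1/w)+O(1),&p=3,\\[4pt] O(1),&2\le p<3.\end{cases}\tag{12}$$

**Case $p>3$.** Fix $k>2$. Choose $w\asymp(\log(1/\tau))^{-1/(3-2q)}$ such that
$$I(z_w)/2\le(1-2/k)\log(1/\tau).$$
Take $t=D(z_w)+w^{q+2}$ and $t'=\infty$. Then (11) is at most $\tau^{1/(k(k-1))}$ times a power of $\log(1/\tau)$. The remaining points have $0<T<t$, and their limiting probability is $(\omega+o(1))t$. Thus
$$\Gamma_\infty(\tau)\le\omega D(z_w)+o(w^{q+1}).$$
Since $(q+1)/(3-2q)=(2p-1)/(p-3)$, this is the upper bound in (b).

For $p=\infty$, take $\zeta(u)=(3u-u^3)/2$ on $[-1,1]$. We have $\int_0^1u(1-\zeta)\,du=1/10$ and $\int\zeta'^2=12/5$. Hence
$$D(z_w)\sim\tfrac25\eta f_0w^2,\qquad I(z_w)/2\sim\tfrac65\eta^2f_0/w.\tag{13}$$
We may therefore take $w\sim\frac65\eta^2f_0/((1-2/k)\log(1/\tau))$. Letting $k\to\infty$ after $\tau\to0$ gives the upper bound in (a), because $\frac25(\frac65)^2=\frac{72}{125}$.

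**Case $2\le p\le3$.** Split the range of $T$ into the intervals $[t,2t]$ with $t=2^{-j}\in[\tau,1/2]$, and the interval $[t,\infty)$ with $t=1$. The remaining positive values have limiting probability $O(\tau)$. For each $t$, take $w=ct^{1/(q+1)}$ with $c$ small, so that $D(z_w)\le t/2$. By Lemma 9, that interval contributes at most
$$C_k\,\tau^{1/k}\,t^{1-2/k}\exp\Big(\frac{I(z_w)}{2(k-1)}\Big).$$

For $p=3$, (12) gives $I(z_w)/2=b\log(1/t)+O(1)$. With $k=\gamma$, the total power of $t$ is $1-2/\gamma-b/(\gamma-1)$, which vanishes by (3). Summing gives $\Gamma_\infty(\tau)\le C\tau^{1/\gamma}\log(1/\tau)$.

For $p<3$, take $k=3/2$. Each interval also has probability $O(t)$, so
$$\Gamma_\infty(\tau)\le C\tau+C\sum_t\min\{t,\ \tau^{2/3}t^{-1/3}\}=O(\sqrt\tau).$$
This proves the upper bounds in (c) and (d).

### B.3. Matching Classifiers

**Lemma 10.** *Let $g$ be as in Fact 8, and suppose that the correlation of $\mathsf S$ and $\mathsf U$ is at most $1/2$ in absolute value. Let $\Lambda\le\alpha-\eta\|2X+g'(X)\|_q$. Then the classifier (4) satisfies*
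$$\limsup_d\operatorname{loss}(A_{g,\theta})\le C\,\mathbb E(|\mathsf U|-\theta)_+^2,\tag{14}$$
$$\liminf_d\operatorname{gain}(A_{g,\theta})\ge\mathbb P(0<\alpha-\mathsf S<\mathsf U+\Lambda-\theta)-\mathbb P(0<\mathsf S-\alpha<-\mathsf U-\Lambda-\theta),\tag{15}$$
*where $C$ does not depend on $g$ or $\theta$.*

*Proof.* The classifier differs from $B$ only where $|S|\le(|U|-\theta)_+$. The conditional density of $\mathsf S$ given $\mathsf U$ is bounded by a constant. Thus (10) and Fact 8(i) give (14).

The score in (4) is the median of $S$, $S+U-\theta$ and $S+U+\theta$. Hence
$$A_{g,\theta}=\{S<0,\ S+U<\theta\}\cup\{S+U<-\theta\}.$$
By Fact 8, the upper limit of the conditional adversarial error of class 2 is at most the probability of
$$\{\mathsf S<\alpha,\ \mathsf S+\mathsf U<\alpha-\Lambda+\theta\}\cup\{\mathsf S+\mathsf U<\alpha-\Lambda-\theta\}.$$
Subtracting this probability from $\mathbb P(\mathsf S<\alpha)$ gives the right side of (15). The score is odd in $(S,U)$, so the same bound holds for class 1. ∎

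**Case $p>3$.** Let $g(x)=w^2\psi(x/w)$ with $\psi\in C_c^\infty$, and suppose that
$$\mathcal J(\psi)=\frac1q\int\big(|2u|^q-|2u+\psi'(u)|^q\big)\,du>0.$$
This holds if $\psi\ne0$ is even and nonincreasing on $[0,\infty)$, with $|\psi'(u)|\le2|u|$. Take $\Lambda=\alpha-\eta\|2X+g'(X)\|_q$. As $w\to0$,
$$\Lambda\sim\eta f_0(2N)^{1-q}\mathcal J(\psi)\,w^{q+1},\qquad v^2\sim f_0w^5\!\int\psi^2,\qquad \langle g,x^2\rangle=O(w^3).\tag{16}$$
So the correlation tends to zero, $\mathbb E\mathsf U=o(v)$, and $\Lambda^2/v^2\asymp w^{2q-3}\to\infty$.

Take $\theta=s\Lambda$ with $0<s<1$ fixed. For every fixed $\iota>0$, the Gaussian tail bound gives $\mathbb P(|\mathsf U|>\iota\Lambda)=o(\Lambda)$. Lemma 10 then gives, in the limit $d\to\infty$,
$$\operatorname{gain}\ge(1-o(1))\,\omega(1-s)\Lambda,\qquad \operatorname{loss}\le\exp\Big(-(1-o(1))\frac{s^2\Lambda^2}{2v^2}\Big).$$
Choosing $w$ to be a small multiple of $(\log(1/\tau))^{-1/(3-2q)}$ proves the lower bound in (b).

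For $p=\infty$, let $\psi$ be a mollification of $(1-u^2)_+$. Then $\mathcal J(\psi)$ and $\int\psi^2$ can be made arbitrarily close to $2$ and $16/15$. At these values and $s=4/5$,
$$(1-s)\Lambda\sim\tfrac25\eta f_0w^2,\qquad \frac{s^2\Lambda^2}{2v^2}\sim\tfrac65\eta^2f_0/w.$$
These are exactly the quantities in (13). Take $w$ smaller than $\frac65\eta^2f_0/\log(1/\tau)$ by a fixed factor arbitrarily close to one. This proves the lower bound in (a).

**Case $p=3$.** Let $a=w^{5/2}$, $\ell=\log(1/w)$ and $g(x)=a(x^2+w^2)^{-1/4}$. Concavity of $y\mapsto y^{q/2}$ gives, for $x\ne0$,
$$|x+u|^q\le|x|^q+q\operatorname{sgn}(x)|x|^{q-1}u+\tfrac q2|x|^{q-2}u^2.$$
Together with concavity of $y\mapsto y^{1/q}$, this yields
$$\|2X+g'(X)\|_q\le2N+\mathbb E[z_*(X)g'(X)]+C\,\mathbb E\big[|X|^{-1/2}g'(X)^2\big].$$
The last term is $O(a^2w^{-5/2})=O(a)$. The middle term is $-af_0N^{-1/2}\ell+O(a)$. So Lemma 10 applies with
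$$\Lambda\sim\eta f_0N^{-1/2}a\ell,\qquad v^2\sim2f_0a^2\ell,\qquad \langle g,x^2\rangle=O(a).$$
In particular, $\Lambda^2/(2v^2)\sim b\log(1/a)$ and $v=a^{1+o(1)}$.

Take $\theta=s\Lambda$ with $s>1$ fixed. The first event in (15) contains
$$\{v<\mathsf U-(s-1)\Lambda<2v,\quad 0<\alpha-\mathsf S<v\}.$$
Given such a value of $\mathsf U$, the variable $\mathsf S$ is normal with variance $V-o(1)$. Its conditional mean is bounded, because $\langle g,x^2\rangle\Lambda/v^2=O(1)$. Hence this event has probability $a^{1+(s-1)^2b+o(1)}$.

The second probability in (15) is at most $C\,\mathbb E(-\mathsf U-(s+1)\Lambda)_+=a^{1+(s+1)^2b+o(1)}$, which is negligible. Using (14) as well, we obtain in the limit $d\to\infty$
$$\operatorname{gain}\ge a^{1+(s-1)^2b+o(1)},\qquad \operatorname{loss}\le a^{2+s^2b+o(1)}.$$
For $s=\gamma/(\gamma-1)$, equation (3) gives
$$2+s^2b=\frac{\gamma^2-2}{\gamma-1}=\gamma\big(1+(s-1)^2b\big).$$
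This proves the lower bound in (c).

**Case $2<p<3$.** Take $\theta=0$ and $g=ag_0$. Here $g_0(x)=w^2\psi(x/w)$, and $\psi\in C_c^\infty$ is nonzero, even and nonincreasing on $[0,\infty)$. With the largest allowed $\Lambda$, the right side of (15) equals
$$\Phi\Big(\frac{\alpha-\kappa V}{\sqrt V}\Big)-\Phi\bigg(\frac{\eta\|2X+ag_0'(X)\|_q-\kappa\langle x^2+ag_0,x^2\rangle}{\langle x^2+ag_0,x^2+ag_0\rangle^{1/2}}\bigg).$$
Its derivative at $a=0$ is $\omega\big(-\eta\,\mathbb E[z_*(X)g_0'(X)]+O(w^3)\big)$. The first term in the parentheses is positive and of order $w^{q+1}$, and $q<2$. Fix $w$ small enough that the derivative is positive and the correlation condition of Lemma 10 holds. For small $a>0$, the limiting gain is then at least $ca$, while (14) bounds the limiting loss by $Ca^2$. This proves the lower bound in (d) and completes the proof of Theorem 3. ∎

## C. Proofs for the Defense Strategies

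**Weighted Adversarial Training.** Comparing $A_\lambda$ first with $B$, and then with all classifiers of loss at most $\tau$, gives
$$\operatorname{loss}(A_\lambda)\le\lambda\operatorname{gain}(A_\lambda),\qquad \operatorname{gain}(A_\lambda)\ge\Gamma(\tau)-\tau/\lambda.$$

In fixed dimension, the first inequality and Theorem 1 give $\operatorname{gain}(A_\lambda)\le C\lambda^{2/(d+1)}$. The second inequality and Theorem 2 give the matching lower bound, with $\tau=c\lambda^{(d+3)/(d+1)}$ and $c$ small.

In high dimension, the first inequality gives $\operatorname{gain}(A_\lambda)\le\Gamma(\lambda)$. Use the second with $\tau=\lambda/\log^3(1/\lambda)$. By Theorem 3(a), the two bounds have the same leading term. This proves Proposition 4. ∎

**Data-Randomized Training.** Normalize $B$ to be the unit ball. Let $A$ have center $o$ and radius $1+s$, and put $a=|o|+|s|$. If $\operatorname{loss}(A)\to0$, then $A$ converges to $B$ locally in measure, which forces $a\to0$. So it suffices to treat small $a$.

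The radial function of $A$ in direction $n$ is $1+s+o\cdot n+O(a^2)$. By (5),
$$\operatorname{loss}(A)\ge c\int_{|n|=1}\big(s+o\cdot n+O(a^2)\big)^2\,dn\ge c'a^2.$$
On the other hand, $A\triangle B$ lies within distance $a$ of $\partial B$. By (7), all points of $G_1$ and $G_2$ have penetration at most $a$. Then (6) and (8) give $\operatorname{gain}(A)\le Ca$. This proves Proposition 5. ∎
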